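# A Short Ergodic Proof of the Strong Convergence of the S-Iteration Process of Halpern-Type in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sahu, Kumar and Wen proved that, in a real Hilbert space, the S-iteration process of Halpern-type converges strongly to a common solution of a fixed point problem for a nonexpansive mapping and of variational inequalities for two inverse strongly monotone mappings. They assume that a common solution exists and that the four parameter sequences have bounded variation and obey the usual range, decay and divergence conditions. We give a short self-contained proof under the same hypotheses. It bounds the error by an affine function of a weighted mean of the iterates, and needs neither asymptotic regularity nor the demiclosedness principle. We also show that, with the other hypotheses unchanged, the four bounded variation conditions can be replaced by a single one that does not involve the step sizes.

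2020 *Mathematics Subject Classification*. Primary 47H09; Secondary 47H25, 47J20, 47J25

*Keywords*. Nonexpansive mapping; Inverse strongly monotone mapping; Variational inequality; S-iteration process; Halpern iteration process; Ergodic mean

## 1. Introduction

Variational inequalities, which go back to Stampacchia [1], are commonly solved by recasting them as fixed point problems. Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. For $A:C\to H$, the problem $VI(C,A)$ is to

$$\text{find } q\in C \text{ such that } \langle Aq,x-q\rangle\ge 0\ \text{ for all } x\in C.$$

We write $\Omega[VI(C,A)]$ for its solution set.

In 1967, Halpern [2] studied the process $x_{n+1}=\alpha_nu+(1-\alpha_n)Sx_n$ for a nonexpansive mapping $S:C\to C$ with a fixed point. In 1992, Wittmann [3] proved its strong convergence when $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\sum|\alpha_{n+1}-\alpha_n|<\infty$. In 2005, Iiduka and Takahashi [4] inserted a projection step in order to reach $Fix(S)\cap\Omega[VI(C,A)]$ for inverse strongly monotone $A$. Chen, Zhang and Fan [5] then replaced the anchor $u$ by a contraction $f$.

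In another direction, Agarwal, O'Regan and Sahu [6] introduced the S-iteration process in 2007, and Sahu [7] gave it a Halpern-type form in 2011. In 2019, Sahu, Kumar and Wen [8] combined the two lines of work. For inverse strongly monotone mappings $A$ and $B$, their algorithm finds a point $x^*$ of

$$\mathcal F:=Fix(S)\cap\Omega[VI(C,A)]\cap\Omega[VI(C,B)]$$

such that

$$\langle (I-f)x^*,x-x^*\rangle\ge0\ \text{ for all } x\in\mathcal F. \tag{1}$$

Their proof has seven steps. It first establishes asymptotic regularity, that is, $\|x_{n+1}-x_n\|\to0$, and deduces that six further residuals vanish. It then appeals to maximal monotonicity, the demiclosedness principle and a lemma of Xu [9].

We know of no other published proof of that theorem, but there are shorter treatments of neighbouring results. Aoyama, Kimura, Takahashi and Toyoda [10] treat Halpern's process for a sequence of mappings with summable variation. Aoyama [11] reduces a perturbed process to Wittmann's theorem, and May [12] gives a compact analysis of the one-operator process of [5]. All of these rest on asymptotic regularity, either directly or through Wittmann's theorem.

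The purpose of this paper is to prove the theorem of [8], at full strength, without that step. The basic estimate for the squared error is a linear recursion, so the error is controlled by a *weighted mean* of the iterates. It therefore suffices to locate the weak cluster points of the means, and a telescoping inequality does this.

The telescoping argument comes from the nonlinear ergodic theory of Baillon [13] and of Brézis and Browder [14]. Means have appeared in work on Halpern's process before: Shioji and Takahashi [15] use Banach limits together with asymptotic regularity, and Shimizu and Takahashi [16] build Cesàro means into the algorithm. Our contribution is to use the mean generated by the error recursion itself in place of asymptotic regularity. The algorithm is left unchanged.

## 2. Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence, and $o(1)$ for a real sequence tending to zero. A mapping $T:C\to H$ is called

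(i) *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y\in C$;

(ii) a *$k$-contraction*, where $0\le k<1$, if $\|Tx-Ty\|\le k\|x-y\|$ for all $x,y\in C$;

(iii) *$\alpha$-inverse strongly monotone*, where $\alpha>0$, if $\langle Tx-Ty,x-y\rangle\ge\alpha\|Tx-Ty\|^2$ for all $x,y\in C$.

The metric projection $P_K$ onto a nonempty closed convex set $K$ is nonexpansive, and for $p\in K$,

$$p=P_Kx\iff\langle x-p,y-p\rangle\le0\ \text{ for all } y\in K. \tag{2}$$

Besides this, we use only Banach's contraction principle and the fact that a bounded sequence in $C$ has a subsequence converging weakly to a point of $C$.

The first lemma is the well-known averagedness of a projection step (see [17]).

**Lemma 2.1.** *Let $A:C\to H$ be $\alpha$-inverse strongly monotone, $0<s<2\alpha$ and $U=P_C(I-sA)$. Then $Fix(U)=\Omega[VI(C,A)]$ and*

$$\|Ux-Uy\|^2\le\|x-y\|^2-\Big(1-\frac{s}{2\alpha}\Big)\|(x-Ux)-(y-Uy)\|^2\ \text{ for all } x,y\in C.$$

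*In particular, $U$ is nonexpansive.*

*Proof.* The first assertion is immediate from (2). Put $v=Ux-Uy$, $e=x-y-v$ and $g=Ax-Ay$. Adding the inequalities (2) for $Ux$ and $Uy$ gives $\langle e-sg,v\rangle\ge0$. Hence

$$\langle e,v\rangle\ge s\langle g,x-y-e\rangle\ge s\big(\alpha\|g\|^2-\|g\|\|e\|\big)\ge-\frac{s}{4\alpha}\|e\|^2.$$

Insert this in $\|x-y\|^2=\|v\|^2+2\langle e,v\rangle+\|e\|^2$. □

The second lemma is a variant of Xu's lemma [9] that allows a telescoping term. The use of a tail sum in its proof is as in [12, Lemma 2.6].

**Lemma 2.2.** *Let $\{\gamma_n\}\subset[0,1]$ satisfy $\gamma_n\to0$, $\sum\gamma_n=\infty$ and $\sum|\gamma_{n+1}-\gamma_n|<\infty$. Let $\{\xi_n\},\{h_n\},\{\varepsilon_n\}$ be real sequences such that $\{h_n\}$ is bounded, $\varepsilon_n\to0$ and*

$$\xi_{n+1}\le(1-\gamma_n)\xi_n+\gamma_n(h_n-h_{n+1}+\varepsilon_n)\ \text{ for all } n\in\mathbb N.$$

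*Then $\limsup_{n\to\infty}\xi_n\le0$.*

*Proof.* Let $M=\sup_n|h_n|$ and $\rho_n=\gamma_nh_n+M\sum_{j\ge n}|\gamma_{j+1}-\gamma_j|$. Then $\rho_n\to0$ and $\gamma_n(h_n-h_{n+1})\le\rho_n-\rho_{n+1}$. Given $\delta>0$, we have $\rho_n+\varepsilon_n\le\delta$ for all large $n$, and for these $n$,

$$\xi_{n+1}+\rho_{n+1}-\delta\le(1-\gamma_n)(\xi_n+\rho_n-\delta).$$

Since $\prod_{j\ge N}(1-\gamma_j)=0$ for every $N$, iterating gives $\limsup_n\xi_n\le\delta$. □

## 3. Main result

Let $A,B:C\to H$ be $\alpha$- and $\beta$-inverse strongly monotone, respectively. Let $S:C\to C$ be nonexpansive and let $f:C\to C$ be a $k$-contraction. Write

$$U_s=P_C(I-sA),\qquad V_t=P_C(I-tB).$$

**Algorithm 3.1** ([8]). *Starting from any $x_1\in C$, compute*

$$\begin{cases}x_{n+1}=\beta_nSU_{s_n}x_n+(1-\beta_n)SV_{t_n}y_n,\\ y_n=\alpha_nf(x_n)+(1-\alpha_n)x_n\ \text{ for all } n\in\mathbb N.\end{cases} \tag{3}$$

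*The parameters are subject to the following conditions:*

(SH1) $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ *and* $0<a\le\beta_n\le b<1$;

(SH2) $0<c\le s_n\le d<2\alpha$ *and* $0<l\le t_n\le m<2\beta$;

(SH3) *the series* $\sum|\alpha_{n+1}-\alpha_n|$, $\sum|\beta_{n+1}-\beta_n|$, $\sum|s_{n+1}-s_n|$ *and* $\sum|t_{n+1}-t_n|$ *converge.*

**Theorem 3.2** ([8, Theorem 3.3]). *Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, let $A,B,S,f$ be as above, and suppose that $\mathcal F\ne\emptyset$. Then problem* (1) *has exactly one solution $x^*\in\mathcal F$, and under* (SH1)–(SH3) *the sequence $\{x_n\}$ given by* (3) *converges strongly to $x^*$.*

*Proof.* By (SH3), $(\beta_n,s_n,t_n)$ converges to some $(\theta,s,t)\in[a,b]\times[c,d]\times[l,m]$. By Lemma 2.1, the mappings

$$T_n=\beta_nSU_{s_n}+(1-\beta_n)SV_{t_n},\qquad T=\theta SU_s+(1-\theta)SV_t$$

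are nonexpansive self-mappings of $C$ that fix every point of $\mathcal F$. By continuity, $T_nz\to Tz$ for each $z\in C$. From (3) and the convexity of $\|\cdot\|^2$,

$$\|x_{n+1}-T_nz\|^2\le\beta_n\|x_n-z\|^2+(1-\beta_n)\|y_n-z\|^2\ \text{ for all } z\in C. \tag{4}$$

**Step 1.** *$Fix(T)=\mathcal F$, and* (1) *has a unique solution $x^*\in\mathcal F$.*

This step is classical (compare Bruck [18]). If $Tz=z$ and $q\in\mathcal F$, then Lemma 2.1 gives

$$\begin{aligned}\|z-q\|^2&\le\theta\|U_sz-q\|^2+(1-\theta)\|V_tz-q\|^2\\&\le\|z-q\|^2-\theta\Big(1-\frac s{2\alpha}\Big)\|z-U_sz\|^2-(1-\theta)\Big(1-\frac t{2\beta}\Big)\|z-V_tz\|^2.\end{aligned}$$

So $U_sz=V_tz=z$, and then $z=Tz=Sz$. Thus $Fix(T)=\mathcal F$.

For $z\in C$, consider the continuous *affine* function

$$\ell_z(x)=\|x-Tz\|^2-\|x-z\|^2=2\langle x-z,z-Tz\rangle+\|z-Tz\|^2.$$

A point $x\in C$ is fixed by $T$ exactly when $\ell_z(x)\le0$ for all $z\in C$: use nonexpansiveness in one direction and $z=x$ in the other. Hence $\mathcal F$ is closed and convex. By (2), problem (1) says that $x^*=P_{\mathcal F}f(x^*)$, and the contraction $P_{\mathcal F}\circ f$ has exactly one fixed point.

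**Step 2.** *The error is controlled by a weighted mean of $\{y_n\}$.*

Put

$$w=\frac{f(x^*)-x^*}{1-k},\qquad\lambda_n=(1-k)\alpha_n,\qquad\gamma_n=(1-\beta_n)\lambda_n.$$

By (SH1) and (SH3), $\{\gamma_n\}$ satisfies the hypotheses of Lemma 2.2. We have

$$\|y_n-x^*-\lambda_nw\|=\|\alpha_n(f(x_n)-f(x^*))+(1-\alpha_n)(x_n-x^*)\|\le(1-\lambda_n)\|x_n-x^*\|. \tag{5}$$

Therefore $\|y_n-x^*\|\le\max\{\|x_n-x^*\|,\|w\|\}$. By (4) with $z=x^*$, the same bound holds for $\|x_{n+1}-x^*\|$. So $\{x_n\}$ and $\{y_n\}$ are bounded, and $y_n-x_n=\alpha_n(f(x_n)-x_n)\to0$.

Squaring (5) gives $\|y_n-x^*\|^2\le(1-\lambda_n)\|x_n-x^*\|^2+2\lambda_n\langle w,y_n-x^*\rangle$. Hence, by (4) with $z=x^*$,

$$\|x_{n+1}-x^*\|^2\le(1-\gamma_n)\|x_n-x^*\|^2+2\gamma_n\langle w,y_n-x^*\rangle.$$

Define a bounded sequence of means in $C$ by

$$\bar y_1=y_1,\qquad\bar y_{n+1}=(1-\gamma_n)\bar y_n+\gamma_ny_n.$$

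Then $\xi_n=\|x_n-x^*\|^2-2\langle w,\bar y_n-x^*\rangle$ satisfies $\xi_{n+1}\le(1-\gamma_n)\xi_n$. Lemma 2.2, with $h_n=\varepsilon_n=0$, yields

$$\limsup_{n\to\infty}\|x_n-x^*\|^2\le2\limsup_{n\to\infty}\langle w,\bar y_n-x^*\rangle. \tag{6}$$

**Step 3.** *$x_n\to x^*$.*

Choose a subsequence $\bar y_{n_j}\rightharpoonup z\in C$ along which the upper limit on the right of (6) is attained. Put $h_n=\|y_n-Tz\|^2$. Since the iterates are bounded, $y_n-x_n\to0$ and $T_nz\to Tz$, inequality (4) gives $h_{n+1}\le\|y_n-z\|^2+o(1)$. Equivalently,

$$\ell_z(y_n)\le h_n-h_{n+1}+o(1). \tag{7}$$

As $\ell_z$ is affine, $\ell_z(\bar y_{n+1})=(1-\gamma_n)\ell_z(\bar y_n)+\gamma_n\ell_z(y_n)$. So (7) and Lemma 2.2 give

$$\limsup_{n\to\infty}\ell_z(\bar y_n)\le0. \tag{8}$$

Consequently $\|z-Tz\|^2=\ell_z(z)=\lim_j\ell_z(\bar y_{n_j})\le0$, that is, $z\in\mathcal F$. By (6) and (1),

$$\limsup_{n\to\infty}\|x_n-x^*\|^2\le2\langle w,z-x^*\rangle\le0.\qquad\square$$

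**Remark 3.3.** *None of the seven limits proved in Steps 2–5 of* [8] *is used above. One could also shorten* [8] *by passing to the limit mapping $T$ and following Wittmann's argument, in the spirit of* [10, 11]. *That route still needs an estimate of $T_{n+1}-T_n$ on bounded sets, a recursion for $\|x_{n+1}-x_n\|$, the limit $\|x_n-Tx_n\|\to0$ and the demiclosedness principle. Here the passage from* (4) *to* (8) *replaces all four, and $T_n$ is compared with $T$ only at the single point $z$.*

## 4. Consequences

The proof above uses (SH3) only to know that $\{\gamma_n\}$ has bounded variation and that $\beta_n$, $s_n$ and $t_n$ converge. With a little more work, the second requirement can be removed. This section is not needed for Theorem 3.2.

**Theorem 4.1.** *Theorem* 3.2 *remains true if* (SH1) *and* (SH2) *are kept and* (SH3) *is replaced by the weaker condition*

(SH3′) $\sum|\alpha_{n+1}(1-\beta_{n+1})-\alpha_n(1-\beta_n)|<\infty$.

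*In particular, the step sizes $s_n$ and $t_n$ may vary arbitrarily within the bounds* (SH2).

*Proof.* Define $T$ using $(\theta,s,t)=(a,c,l)$. Inequality (4) and Steps 1 and 2 are unchanged, since (SH3′) says that $\{\gamma_n\}$ has bounded variation. It remains to prove (8) for a given $z\in C$.

We first recall a standard fact (see [19, Chapter 10]): for $x\in C$, the residual $\|x-U_\sigma x\|$ is nondecreasing in $\sigma>0$. Indeed, let $0<\sigma\le\tau$, $p=x-U_\sigma x$ and $p'=x-U_\tau x$. By (2),

$$\langle p/\sigma-Ax,p-p'\rangle\le0\quad\text{and}\quad\langle p'/\tau-Ax,p'-p\rangle\le0.$$

Adding these and applying the Cauchy–Schwarz inequality gives $(\|p\|/\sigma-\|p'\|/\tau)(\|p\|-\|p'\|)\le0$, which forces $\|p\|\le\|p'\|$. The same holds for $V_\sigma$.

Put

$$r_n=\max\{\|x_n-U_{s_n}x_n\|,\|y_n-V_{t_n}y_n\|\},\qquad g_n=\|x_n-x^*\|^2.$$

By (3), Lemma 2.1 and $y_n-x_n\to0$,

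$$\kappa r_n^2\le g_n-g_{n+1}+o(1),\quad\text{where }\kappa=\min\Big\{a\Big(1-\frac d{2\alpha}\Big),(1-b)\Big(1-\frac m{2\beta}\Big)\Big\}>0. \tag{9}$$

In particular, $\{r_n\}$ is bounded. From (3) and the monotonicity of the residuals,

$$\|x_{n+1}-Sy_n\|\le r_n+\|x_n-y_n\|,\qquad\|Ty_n-Sy_n\|\le r_n+2\|x_n-y_n\|.$$

Since $T$ is nonexpansive, it follows that $\|y_{n+1}-Tz\|\le\|y_n-z\|+2r_n+o(1)$. Squaring, and again writing $h_n=\|y_n-Tz\|^2$, we find a constant $K>0$ such that

$$\ell_z(y_n)\le h_n-h_{n+1}+Kr_n+o(1).$$

Fix $\delta>0$ and let $L=K^2/(4\delta\kappa)$. Then $Kr_n\le\delta+L\kappa r_n^2$, so (9) gives

$$\ell_z(y_n)-\delta\le(h_n+Lg_n)-(h_{n+1}+Lg_{n+1})+o(1).$$

Lemma 2.2, applied to $\xi_n=\ell_z(\bar y_n)-\delta$, yields $\limsup_n\ell_z(\bar y_n)\le\delta$. This proves (8), and the proof ends as in Step 3. □

Condition (SH3′) cannot simply be omitted. The same phenomenon is known for Halpern's process (compare Suzuki [20]).

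**Example 4.2.** Let $H=C=\mathbb R$, $S=-I$, $A=B=0$, $f\equiv1$ and $\alpha=\beta=s_n=t_n=1$, so that $\mathcal F=\{0\}$. Let $\alpha_n=1/(n+1)$, and let $\beta_n=1/3$ for even $n$ and $\beta_n=2/3$ for odd $n$. Then (SH1) and (SH2) hold.

With $\gamma_n=\alpha_n(1-\beta_n)$, the process (3) reads $x_{n+1}=-x_n-\gamma_n(1-x_n)$. Hence

$$x_{n+2}-x_n=\gamma_n(1-x_n)-\gamma_{n+1}(1-x_{n+1}).$$

If $x_n\to0$, then $n(x_{n+2}-x_n)\to1/3$ along even $n$, which forces $x_{2j}\to\infty$. This contradiction shows that $\{x_n\}$ does not converge to $0$, whatever $x_1$ is.

## 5. Conclusion

We have proved the strong convergence theorem of Sahu, Kumar and Wen, under its original hypotheses, from two elementary lemmas. The proof bounds the error by a weighted mean of the iterates and uses an ergodic argument to place a weak cluster point of the means in $\mathcal F$. When $\mathcal F\ne\emptyset$ and (SH1) and (SH2) hold, the same method shows that bounded variation of the single sequence $\{\alpha_n(1-\beta_n)\}$ suffices. Example 4.2 shows that (SH1) and (SH2) alone do not.
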